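\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Ca}{\mathrm{C}}
\newcommand{\Qf}{\mathrm{Q}}
\newcommand{\Wf}{\mathrm{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Av}{\mathbb{A}}

\begin{document}
\title{Identification Capacity of General Gaussian Channels:\\ What Survives Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Converse proofs for randomized identification (RID) over Gaussian channels start by quantizing the input, and they give no answer when every quantizer is too large. We determine what happens in general. Consider unit white Gaussian noise and an arbitrary input set of energy at most $E$, in finite or infinite dimension. Fix error probabilities with $\varepsilon+\delta<1$ and put $d=\Qf^{-1}(\varepsilon)+\Qf^{-1}(\delta)$. Up to $O(\sqrt E)$ and an arbitrarily small change of $d$, the double logarithm of the optimal code size is the supremum over $m$ of $\log\log(m+3)$ plus the Shannon capacity of the inputs left uncovered by the best $m$ balls of radius $d$. We evaluate this formula for parallel Gaussian channels with an energy constraint. For the continuous-time channel with power $P$, Shannon capacity $\Ca(P)$ and a bounded gain-to-noise spectrum satisfying $S(f)\log|f|\to\kappa<\infty$, the RID capacity is $\max_{0\le P'\le P}\{\Ca(P-P')+\kappa P'/d^2\}$. For these channels the strong converse therefore holds if and only if $\kappa=0$.
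\end{abstract}

\begin{IEEEkeywords}
randomized identification, Gaussian channels, waveform channels, channel resolvability, quantization.
\end{IEEEkeywords}

\section{Introduction}
In an event-driven system, a receiver often needs to know only whether one particular message was sent. Ahlswede and Dueck \cite{AD} showed that a randomized encoder can then serve a doubly exponential number $N$ of messages. For a discrete memoryless channel, the best growth rate of $\log\log N$ is the Shannon capacity. The standard converse, due to Han and Verd\'u \cite{HV}, replaces each encoder by a finite sample of inputs and counts the possible samples. It was developed by Steinberg \cite{St}, Hayashi \cite{Ha} and Watanabe \cite{Wa}. Watanabe obtained the capacity of general channels with fixed finite alphabets, and the second-order rate of discrete memoryless channels for vanishing type-II error.

Continuous inputs must be quantized before they can be counted. Han \cite{Han} used small cubes to find the RID capacity of the additive white Gaussian noise (AWGN) channel. Liu, Li, Zhang, Wang, Yan and Ma \cite{Liu} used sectors of the power shell to study its second-order term. In their converse, a quantizer with $m$ cells contributes $\log\log m$, which is $O(\log n)$ at blocklength $n$.

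This contribution cannot always be negligible. Burnashev \cite{Bu} proved that the continuous-time white Gaussian channel has RID capacity equal to its Shannon capacity under a bandwidth constraint, and infinite RID capacity without one. Between these cases lie the filtered channels with colored noise of \cite[Ch.~8]{Ga}, channels whose bandwidth grows with the duration, and channels with nonlinear input constraints. We are not aware of a formula that covers them. Covering and packing also drive recent work on deterministic identification over Gaussian channels \cite{CDBW,HB} and on quantum identification \cite{Si}. Those works treat memoryless channels of fixed dimension per use.

We show that the term $\log\log m$ is part of the exact answer. Our contributions are the following.
\begin{enumerate}
\item We give matching bounds on $\log\log N$ for every Gaussian channel of received energy at most $E$ (Theorem~\ref{th1}). They involve the Shannon capacity that survives quantization at radius $\Qf^{-1}(\varepsilon)+\Qf^{-1}(\delta)$, with an arbitrarily small slack in this radius. The remainder is $O(\sqrt E)$ and does not depend on the dimension. It comes from a pair of finer bounds with remainder $O(\log E)$ (Theorem~\ref{th2}).
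\item We evaluate the bounds for parallel Gaussian channels with an energy constraint (Theorem~\ref{th3}). The optimal strategy spreads a fixed received energy over very many dimensions and water-fills the rest of the budget.
\item We find the RID capacity of the waveform channel for all $\varepsilon+\delta<1$, when its spectrum $S$ is bounded, vanishes at infinity, and $S(f)\log|f|$ has a limit (Theorem~\ref{th4}). The transition between Burnashev's two cases occurs at decay $1/\log|f|$. There the capacity is finite and depends on the error probabilities.
\end{enumerate}

Several ingredients are borrowed. The code sends a random index together with a tag, as in \cite{AD2}. The tags are nearly orthogonal signals, which is the mechanism behind the infinite capacity in \cite{Bu}. We find them by a radius-reduction argument of the kind used for core-sets \cite{BC}. Truncation against a fixed output distribution and the use of a minimax theorem follow \cite{Wa,Po}, and the variance bound in Lemma~\ref{basic} follows \cite{PV}. The converse uses the pinning idea that a few noisy observations make a posterior covariance small \cite{Mo,El,EM}.

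Section II collects the background. Section III states and proves the general formula. Section IV treats parallel and waveform channels, and Section V concludes. Table~\ref{tab} compares the results.

\begin{table}[h]
\caption{Randomized identification over Gaussian channels.}
\label{tab}
\centering
\begin{tabular}{lll}
\hline
 & Channel & Result\\
\hline
Burnashev (2000) \cite{Bu} & White noise, limited or unlimited bandwidth & Shannon capacity or $\infty$\\
Han (2003) \cite{Han} & Discrete-time AWGN & Shannon capacity\\
Liu et al.\ (2024) \cite{Liu} & Discrete-time AWGN, $\delta\to0$ & Second-order term\\
Theorem~\ref{th1} & Any input set of energy at most $E$ & Formula up to $O(\sqrt E)$ and a slack in the radius\\
Theorem~\ref{th4} & Waveform, $S$ bounded, $S(f)\log|f|\to\kappa<\infty$ & $\max_{P'}\{\Ca(P-P')+\kappa P'/d^2\}$\\
\hline
\end{tabular}
\end{table}

\textit{Notation Conventions:} Logarithms are natural, $\Qf$ is the standard normal tail function, and $z_+=\max(z,0)$. Balls are closed. The norm of $\ell^2$ is $\|\cdot\|$, and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. The letter $K$ denotes a positive constant that may change from line to line. It depends only on the error probabilities, the parameter $p$ and the radii in the statement at hand, and never on the channel or on $E$.

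\section{Background}
\subsection{Identification via Gaussian Channels}
A Gaussian channel is specified by a nonempty set $\X\subset\ell^2$ with $\|x\|^2\le E$ for all $x\in\X$, where $E\ge2$. The output is $Y=x+Z$, and the coordinates of $Z$ are independent standard normal variables. One should think of $x$ as the entire received signal, after filtering and noise whitening. The AWGN channel is the case in which $\X$ is the ball of radius $\sqrt{nP}$ in $\mathbb R^n$.

Let $W_x$ be the law of $Y$. Its density with respect to $W_0$ is $w_x(y)=\exp(\langle x,y\rangle-\|x\|^2/2)$. All densities, integrals over $y$ and norms $\|\cdot\|_1$ refer to $W_0$. An input distribution $\mu$ has output law $W_\mu$ and output density $w_\mu$. We write $i_\mu=\log(w_X(Y)/w_\mu(Y))$, where $X\sim\mu$.

An $(N,\varepsilon,\delta)$-ID code consists of distributions $\mu_1,\dots,\mu_N$ on $\X$ and measurable sets $\D_1,\dots,\D_N$ with
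\[
W_{\mu_i}(\D_i^c)\le\varepsilon,\qquad W_{\mu_j}(\D_i)\le\delta\quad(j\ne i).
\]
Throughout, $\varepsilon,\delta>0$ and $\varepsilon+\delta<1$. Let $N^*$ be the supremum of the possible $N$, and put
\[
L^*(\varepsilon,\delta)=\log(1+\log N^*),\qquad d(\varepsilon,\delta)=\Qf^{-1}(\varepsilon)+\Qf^{-1}(\delta)>0 .
\]
The added $1$ only takes care of the case $N^*=1$.

We use two elementary facts. First, for $\theta>0$ and $\|x-x'\|=r$, the Neyman--Pearson lemma gives
\begin{equation}\label{Delta}
\Delta_\theta(r):=\int(w_x-\theta w_{x'})_+=\sup_t\{\Qf(t-r)-\theta\,\Qf(t)\}.
\end{equation}
For $r>0$ the supremum is attained where $\theta=e^{rt-r^2/2}$. The function $\Delta_\theta$ is strictly increasing and $1$-Lipschitz. Second, if $\mu$ has finite support, $X,X'$ are independent with law $\mu$, and $c\in\ell^2$, then
\begin{equation}\label{chi}
\|w_\mu-w_c\|_1^2\le\int\frac{(w_\mu-w_c)^2}{w_c}=\Ex\, e^{\langle X-c,X'-c\rangle}-1 .
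\end{equation}

\subsection{Transmission and Channel Resolvability}
For $A\subset\X$, let $\Ca(A)$ be the supremum of $I(X;Y)$ over finitely supported input distributions on $A$. Let $M^*(p|A)$ be the largest size of a transmission code with codewords in $A$ and average error probability at most $p$. The next quantity governs both transmission and partial resolvability.

\begin{definition}
For $0<p<1$, let $\Ca_p(A)$ be the infimum of the real numbers $a$ for which some probability density $\nu$ satisfies
\[
\int\min(w_x,e^a\nu)\ge p\qquad\text{for all }x\in A.
\]
We put $\Ca(\emptyset)=\Ca_p(\emptyset)=-\infty$.
\end{definition}

For finitely supported $\mu$, write $\omega_a(\mu,\nu)=\sum_x\mu(x)\int\min(w_x,e^a\nu)$. Then
\begin{equation}\label{omega}
\Pr[i_\mu\le a]\le\Ex\min(1,e^{a-i_\mu})=\omega_a(\mu,w_\mu).
\end{equation}

\begin{lemma}\label{minimax}
Let $\mathcal F$ be a family of finitely supported distributions on $\X$. Suppose that for every density $\nu$, some $\mu\in\mathcal F$ has $\omega_a(\mu,\nu)<p$. Then some finite mixture $\mu$ of members of $\mathcal F$ has $\omega_a(\mu,\nu)<p$ for every $\nu$ in the convex hull of $\{w_x:x\in\X\}$.
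\end{lemma}
\begin{proof}
The closure $\mathcal V$ of this hull in $L^2(W_0)$ consists of densities. It is weakly compact because $\int w_x^2\le e^E$. The function $\omega_a$ is affine in $\mu$. It is concave and norm-continuous in $\nu$, hence weakly upper semicontinuous. By compactness, there are $\mu_1,\dots,\mu_s\in\mathcal F$ with $\max_{\nu\in\mathcal V}\min_l\omega_a(\mu_l,\nu)<p$. Apply Sion's minimax theorem \cite{Sion} to the simplex of their mixtures and to $\mathcal V$.
\end{proof}

\begin{lemma}\label{basic}
Let $A,A'\subset\X$ be nonempty.
\begin{enumerate}
\item[(i)] $\log p\le\Ca_p(A)\le E-\log(1-p)$.
\item[(ii)] $\log M^*(p-\eta|A)+\log\eta\le\Ca_p(A)\le\log(M^*(p|A)+1)$ for $0<\eta<p$.
\item[(iii)] Let $\mu$ be a distribution on a finite-dimensional subspace for which $A$ is measurable. If $a>\Ca_p(A)$, then $p\,\mu(A)\le\Pr[i_\mu<b]+e^{a-b}$ for every $b$.
\item[(iv)] $|\Ca_p(A)-\Ca(A)|\le K\sqrt E$.
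\item[(v)] If every point of $A$ is within distance $r$ of a point of $A'$, then $\Ca(A)\le\Ca(A')+2r\sqrt E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The lower bound follows from $\int e^a\nu=e^a$. For the upper bound take $\nu=1$ and use $\int(w_x-e^a)_+\le e^{E-a}$.

(ii) Take a code of size $M$ and error $p-\eta$, and let $a>\Ca_p(A)$. Bound $\min(w_x,e^a\nu)$ by $e^a\nu$ on the decoding region of $x$ and by $w_x$ elsewhere. Averaging gives $p\le p-\eta+e^a/M$. Conversely, let $a<\Ca_p(A)$. Lemma~\ref{minimax}, applied to the point masses on $A$, gives $\mu$ with $\omega_a(\mu,w_\mu)<p$. A random code of size $M$ has error at most $\Ex\min(1,Me^{-i_\mu})$ \cite{PPV}. By \eqref{omega}, $M^*(p|A)\ge\lfloor e^a\rfloor$.

(iii) Integrate $\min(w_x,e^a\nu)\le w_x\mathbf 1\{w_x<e^bw_\mu\}+e^{a-b}\nu\,w_x/w_\mu$ and average over $x\sim\mu$.

(iv) For finite $A_0\subset\X$, let $\mu^*$ achieve $\Ca(A_0)$ and put $\nu^*=w_{\mu^*}$. Then $D(W_x\|W_{\mu^*})\le\Ca(A_0)$ on $A_0$, with equality on the support of $\mu^*$. The gradient of $\log\nu^*$ is a posterior mean, so $\log(w_x/\nu^*)$ is $2\sqrt E$-Lipschitz in $y$. By the Gaussian Poincar\'e inequality, its variance under $W_x$ is at most $4E$.

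Take $a=\Ca(A)+2\sqrt{E/(1-p)}$ and $A_0\subset A$. Chebyshev's inequality gives $\omega_a(\mu,\nu^*)\ge p$ for every $\mu$ on $A_0$. If $a<\Ca_p(A)$, this contradicts Lemma~\ref{minimax}, with $A_0$ the support of the mixture it provides. Hence $\Ca_p(A)\le a$. In the other direction, (iii) with $\mu=\mu^*$ and $b=\Ca(A_0)-\sqrt{8E/p}$ gives $\Ca_p(A)\ge b+\log(p/2)$.

(v) Given a finite subset of $A$, choose a nearby point of $A'$ for each of its elements, and let $A_0$ be the set of these points. With $\mu^*$ as above, the map $x\mapsto D(W_x\|W_{\mu^*})=\|x\|^2/2-\Ex\log\nu^*(x+Z)$ is $2\sqrt E$-Lipschitz on the ball of radius $\sqrt E$. Now use $I(X;Y)\le\Ex D(W_X\|W_{\mu^*})$.
\end{proof}

We also need the following form of Hayashi's direct theorem. It is \cite[Thm.~1]{Ha} with the auxiliary parameters fixed in terms of $p,\varepsilon,\delta$.

\begin{lemma}[Hayashi]\label{hay}
If $p<\varepsilon$ and a finitely supported $\mu$ on $\X$ satisfies $\Pr[i_\mu\le a]\le p$, then $L^*(\varepsilon,\delta)\ge a-K$.
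\end{lemma}

\subsection{Quantization}
The quantizers of \cite{Han,Liu} cover the whole input set with very small cells. We use cells of constant radius and allow part of the input set to remain uncovered. For a finite, possibly empty, set $\Net\subset\ell^2$, define the \emph{residual set}
\[
\X[\Net,r]=\{x\in\X:\|x-c\|>r\text{ for all }c\in\Net\}.
\]

\begin{definition}
For $r>0$, let
\begin{equation}\label{Lambda}
\Lambda(r)=\sup_{m\ge0}\Big\{\log\log(m+3)+\inf_{|\Net|\le m}\Ca(\X[\Net,r])\Big\},
\end{equation}
where $m$ runs over the integers. Define $\Lambda_p(r)$ in the same way, with $\Ca_p$ in place of $\Ca$.
\end{definition}

Both functions are nonincreasing in $r$ and may be infinite. The term $m=0$ shows that $\Lambda(r)\ge\Ca(\X)$ and $\Lambda_p(r)\ge\Ca_p(\X)$. A value of $m$ for which $m$ balls cover $\X$ contributes $-\infty$.

\section{RID Capacity of General Gaussian Channels}
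Our main result says that \eqref{Lambda}, evaluated at the radius $d(\varepsilon,\delta)$, gives the size of the best ID code.

\begin{theorem}\label{th1}
Let $0<r_-<d(\varepsilon,\delta)<r_+$. Every Gaussian channel of energy at most $E$ satisfies
\[
\Lambda(r_+)-K\sqrt E\le L^*(\varepsilon,\delta)\le\Lambda(r_-)+K\sqrt E .
\]
\end{theorem}

For a sequence of channels, put $\Ca_{\rm ID}(\varepsilon,\delta)=\liminf_nL_n^*(\varepsilon,\delta)/n$ and $\lambda(r)=\liminf_n\Lambda_n(r)/n$. Dividing by $n$ gives the capacity.

\begin{corollary}\label{cor}
If the energies satisfy $E_n=o(n^2)$, then
\[
\Ca_{\rm ID}(\varepsilon,\delta)=\lambda\big(\Qf^{-1}(\varepsilon)+\Qf^{-1}(\delta)\big)
\]
whenever the monotone function $\lambda$ is continuous at this argument. At its at most countably many jumps, the capacity lies between the one-sided limits. In all cases, $\lim_{\varepsilon,\delta\to0}\Ca_{\rm ID}(\varepsilon,\delta)=\lim_{r\to\infty}\lambda(r)$.
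\end{corollary}

Theorem~\ref{th1} follows from two bounds that retain second-order information.

\begin{theorem}\label{th2}
The following hold for every Gaussian channel of energy at most $E$.
\begin{enumerate}
\item[(a)] If $0<p<\varepsilon$ and $r>d(\varepsilon-p,\delta)$, then $L^*(\varepsilon,\delta)\ge\Lambda_p(r)-3\log E-K$.
\item[(b)] If $\varepsilon+\delta<p<1$ and $0<r<d(\varepsilon+1-p,\delta)$, then $L^*(\varepsilon,\delta)\le\Lambda_p(r)+2\log E+K$.
\end{enumerate}
\end{theorem}

To obtain Theorem~\ref{th1}, apply (a) with $r=r_+$ and $p$ close to $0$, and apply (b) with $r=r_-$ and $p$ close to $1$. Lemma~\ref{basic}(iv) then replaces $\Lambda_p$ by $\Lambda$. It remains to prove the two parts of Theorem~\ref{th2}.

\medskip
\noindent\emph{Proof of achievability.} We first show that a set which resists quantization contains a large supply of tags.

\begin{definition}
An $(\ell,r,\xi)$-\emph{star} in $A\subset\X$ consists of a center $c\in\ell^2$ and points $x_1,\dots,x_\ell\in A$ such that
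\[
r<\|x_j-c\|\le\sqrt E,\qquad\langle x_j-c,x_k-c\rangle\le\xi\quad(j\ne k).
\]
\end{definition}

\begin{lemma}\label{star}
Let $0<\xi\le r^2$ and $q=\lceil E^2/\xi^2\rceil$. If $A$ contains no $(\ell,r,\xi)$-star, then $A$ is covered by $\ell^q$ balls of radius $r$.
\end{lemma}
\begin{proof}
Consider a ball with center $c$ and radius $\rho\in(r,\sqrt E]$. Among the points of $A$ in this ball at distance greater than $r$ from $c$, choose a maximal family $\{c+u_j\}$ with $\langle u_j,u_k\rangle\le\xi$ for $j\ne k$. It has fewer than $\ell$ members. By maximality and $\xi\le r^2$, each of the points $x$ under consideration has $\langle x-c,u_j\rangle>\xi$ for some $j$. For that $j$,
\[
\|x-c-(\xi/E)u_j\|^2\le\rho^2-2\xi^2/E+\xi^2/E=\rho^2-\xi^2/E .
\]
Adding the ball of radius $r$ around $c$, we cover the part of $A$ in the original ball by at most $\ell$ balls of squared radius $\max(r^2,\rho^2-\xi^2/E)$. Start from the ball of radius $\sqrt E$ around $0$ and repeat at most $q$ times.
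\end{proof}

Since $r>d(\varepsilon-p,\delta)$, we can fix $\zeta\in(0,\delta/4)$ such that
\begin{equation}\label{zeta}
\Qf(r-t_0)\le\varepsilon-p-\zeta,\qquad\text{where }t_0=\Qf^{-1}(\delta-4\zeta).
\end{equation}
Put $\xi=\min(\zeta^2/3,r^2)$. Fix an integer $m\ge0$ and a real number $a<\inf_{|\Net|\le m}\Ca_p(\X[\Net,r])$. It suffices to prove
\begin{equation}\label{goal}
L^*(\varepsilon,\delta)\ge a+\log\log(m+3)-3\log E-K .
\end{equation}

We have $a<\Ca_p(\X)$. Lemma~\ref{minimax} for point masses, \eqref{omega} and Lemma~\ref{hay} therefore give $L^*\ge a-K$. This proves \eqref{goal} when $\log(m+3)\le K_0E^3$, for any fixed $K_0$. In the remaining case put $\ell=\lfloor m^{1/q}\rfloor$, with $q$ as in Lemma~\ref{star}. If $K_0$ is large enough, then
\begin{equation}\label{ell}
\log\ell\ge\frac{\log(m+3)}{KE^2},\qquad\sqrt\ell\ge2^{1/\zeta}\frac{e^E}{\xi},\qquad\ell^{\zeta/4}\ge\frac6\zeta .
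\end{equation}

\noindent\textbf{Step 1.} We construct a distribution on stars. For a density $\nu$, let
\[
A_\nu=\Big\{x\in\X:\int\min(w_x,e^a\nu)<p\Big\}.
\]
If $m$ balls of radius $r$ covered $A_\nu$, their residual set would have $\Ca_p\le a$, contrary to the choice of $a$. By Lemma~\ref{star}, $A_\nu$ contains an $(\ell,r,\xi)$-star.

Apply Lemma~\ref{minimax} to the uniform distributions on such stars. We obtain a random star, taking finitely many values, such that the law $\mu$ of a uniformly chosen point of it satisfies
\begin{equation}\label{good}
\Pr[i_\mu\le a]<p .
\end{equation}
Put $G_x=\{y:w_x(y)>e^aw_\mu(y)\}$. Then $W_\mu(G_x)\le e^{-a}$ for every $x$.

\smallskip
\noindent\textbf{Step 2.} A fixed test can favor only a few points of a star. Let $\pi$ be uniform on at least $e^E/\xi$ points of a star with center $c$. By \eqref{chi},
\begin{equation}\label{wash}
\|w_\pi-w_c\|_1^2\le e^\xi-1+\xi\le3\xi\le\zeta^2 .
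\end{equation}
Call a point $x$ of the star \emph{exceptional} for a set $\D$ if $W_x(\D)>W_c(\D)+\zeta$. By \eqref{wash}, every $\D$ has fewer than $e^E/\xi$ exceptional points in each star.

\smallskip
\noindent\textbf{Step 3.} Draw $M=\lceil\zeta^2e^a/2\rceil$ independent copies of the random star. Let $c_k$ be the center of the $k$th copy and $\pi_k$ the uniform distribution on its points. A \emph{word} $\mathbf x=(x_1,\dots,x_M)$ selects one point from each star. Its encoder sends $x_k$ for a uniformly random $k$. Its decoding region is
\[
\D_{\mathbf x}=\bigcup_{k=1}^M(G_{x_k}\cap H_k),\qquad H_k=\{y:\langle y-c_k,x_k-c_k\rangle>t_0\|x_k-c_k\|\}.
\]
By \eqref{zeta}, $W_{c_k}(H_k)=\delta-4\zeta$ and $W_{x_k}(H_k^c)\le\varepsilon-p-\zeta$. Define
\[
\alpha(\mathbf x)=\frac1M\sum_kW_{x_k}(G_{x_k}^c),\qquad\beta(\mathbf x)=\frac1M\sum_{k\ne l}W_{\pi_l}(G_{x_k}).
\]
Call $\mathbf x$ \emph{good} if $\alpha(\mathbf x)\le p+\zeta$ and $\beta(\mathbf x)\le\zeta$.

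For random stars and a uniformly random word, \eqref{good} gives $\Ex\alpha<p$. Independence gives $\Ex\beta\le(M-1)e^{-a}\le\zeta^2/2$. By Markov's inequality, the word is good with probability at least $\zeta/(p+\zeta)-\zeta/2\ge\zeta/2$. Fix stars that have at least $(\zeta/2)\ell^M$ good words.

A good word has type-I error at most $\varepsilon$. Moreover $\D_{\mathbf x}\subset H_l\cup\bigcup_{k\ne l}G_{x_k}$ for each $l$, and \eqref{wash} applies to $\pi_l$. Hence
\begin{equation}\label{center}
\frac1M\sum_lW_{c_l}(\D_{\mathbf x})\le(\delta-4\zeta)+\zeta+\beta(\mathbf x)\le\delta-2\zeta .
\end{equation}

\noindent\textbf{Step 4.} Say that $\mathbf x'$ \emph{conflicts} with $\mathbf x$ if more than $\zeta M$ of its coordinates are exceptional for $\D_{\mathbf x}$. If $\mathbf x$ is good and there is no conflict, \eqref{center} gives
\[
\frac1M\sum_lW_{x'_l}(\D_{\mathbf x})\le(\delta-2\zeta)+\zeta+\zeta=\delta .
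\]
By Step 2 and \eqref{ell}, the number of words that conflict with a given word is at most
\[
2^M\Big(\frac{e^E}{\xi\ell}\Big)^{\zeta M}\ell^M\le\ell^{(1-\zeta/2)M}.
\]
Join two distinct good words if either conflicts with the other. The average degree of this graph is at most $2\ell^{(1-\zeta/2)M}$. By Tur\'an's theorem, it has an independent set of size at least $(\zeta/6)\ell^{\zeta M/2}\ge\ell^{\zeta M/4}$. These words form an ID code with errors at most $\varepsilon$ and $\delta$, and
\[
\log N\ge\frac{\zeta M}4\log\ell\ge\frac{e^a\log(m+3)}{KE^2}.
\]
This proves \eqref{goal} and part (a).\qed

\medskip
\noindent\emph{Proof of converse.} We reveal a coarse description of some samples from the encoder of a random message. We then show that a reliable code forces this description to determine the message with constant probability. The cells are too large for their centers to approximate the inputs, so we also reveal noisy copies of the samples.

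Assume that $L:=\Lambda_p(r)$ is finite. Put $d_0=d(\varepsilon+1-p,\delta)$ and $\theta=\exp(d_0\Qf^{-1}(\delta)-d_0^2/2)$. By \eqref{Delta}, $\Delta_\theta(d_0)=p-\varepsilon-\theta\delta$. Since $r<d_0$,
\begin{equation}\label{sigma}
\sigma:=p-\varepsilon-\theta\delta-\Delta_\theta(r)>0 .
\end{equation}
Fix the constants
\[
\eta=\frac{\sigma}{6+8\theta},\qquad b=\max\Big(1,\frac{e^{4r^2}}{\theta\eta}\Big),\qquad\tau=\Big\lceil\frac{r^2(1+r^2)e^{4r^2}}{\eta^4}\Big\rceil .
\]
Take an $(N,\varepsilon,\delta)$-ID code with $N\ge2$. The set $\X$ is separable and $x\mapsto W_x$ is Lipschitz in total variation. We may therefore assume that all encoders have finite support, at the price of raising both errors by $\eta$. The inputs then lie in a finite-dimensional space, in which all covariances below are computed.

\smallskip
\noindent\textbf{Step 1.} We divide the inputs into layers. Let $j_0=\lfloor L-\Ca_p(\X)\rfloor\ge0$ and $j_1=\lceil L+1-\log p\rceil$. By Lemma~\ref{basic}(i), the number of integers in $[j_0,j_1]$ is $J\le KE$. For each such $j$, the definition of $L$ provides a set $\Net_j$ with
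\[
|\Net_j|\le\lceil\exp(e^j)\rceil,\qquad\Ca_p(\X[\Net_j,r])<L-j+1 .
\]
The residual set for $j=j_1$ is empty, again by Lemma~\ref{basic}(i).

Assign each $x$ to the first $j$ for which it lies within distance $r$ of $\Net_j$. Call the resulting layers $\X_j$. Then $\Ca_p(\X_j)<L-j+2$. For $j>j_0$ this holds because $\X_j\subset\X[\Net_{j-1},r]$, and for $j=j_0$ it follows from the choice of $j_0$. Hence there are functions $h_j\ge0$ with $\int h_j=e^{L-j+2}$ for which the truncations
\[
f_x=\min(w_x,h_j),\qquad\tilde f_x=\min(w_x,bh_j)\qquad(x\in\X_j)
\]
satisfy $\int f_x\ge p$. Thus the layers that need many cells will need few samples.

\smallskip
\noindent\textbf{Step 2.} Let $U$ be a uniformly random message. Given $U$, draw independent samples $X_{js}\sim\mu_U$ for $j_0\le j\le j_1$ and $1\le s\le k_j$, where
\[
k_j=\lceil bJe^{L-j+2}/\eta^2\rceil .
\]
Call $X_{js}$ \emph{active} if it lies in $\X_j$. For a quantity $V$ attached to the active samples, write
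\[
\Av[V]=\Ex\sum_j\frac1{k_j}\sum_{s\text{ active}}V_{js}.
\]
Since $\Av[1]=1$, this is an average. We drop the indices inside it.

We have $\tilde f_x^2\le bh_jw_x$ on $\X_j$. Bound the pointwise sampling error by its standard deviation and apply the Cauchy--Schwarz inequality. Given $U$, the expected $L^1$ sampling error of layer $j$ is then at most
\[
\Big(\frac{b\,\mu_U(\X_j)\int h_j}{k_j}\Big)^{1/2}\le\eta\Big(\frac{\mu_U(\X_j)}{J}\Big)^{1/2}.
\]
Summing over the layers gives
\begin{equation}\label{sample}
\Ex\Big\|\sum_j\frac1{k_j}\sum_{s\text{ active}}\tilde f_{X_{js}}-\sum_x\mu_U(x)\tilde f_x\Big\|_1\le\eta .
\end{equation}
The same bound holds with $f$ in place of $\tilde f$.

\smallskip
\noindent\textbf{Step 3.} Let $F_0$ list the active samples and, for each of them, a point $c\in\Net_j$ within distance $r$. Let $F_t$ consist of $F_0$ and $t$ independent channel outputs for each active sample. Each output has divergence at most $r^2/2$ from $W_c$. So for $t\le\tau$,
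\begin{equation}\label{info}
I(U;F_t)\le\sum_jk_j\Big(\log(|\Net_j|+1)+\frac{\tau r^2}2\Big)\le K\sum_jk_je^j\le KE^2e^L .
\end{equation}

For an active sample $X$, let $\bar X_t$ and $\Sigma_t$ be its conditional mean and covariance given $F_t$. Let $Y'$ be its $(t+1)$st output, projected onto the span of the inputs. Since $Y'$ is determined by $F_{t+1}$ and its noise is fresh,
\[
\Sigma_t=\Ex\big[(\bar X_{t+1}-\bar X_t)(Y'-\bar X_t)^{\mathsf T}\,\big|\,F_t\big].
\]
The conditional covariance of $Y'$ has operator norm at most $1+r^2$. Applying the Cauchy--Schwarz inequality to each row gives
\[
\|\Sigma_t\|_{\rm HS}^2\le(1+r^2)\,\Ex\big[\|\bar X_{t+1}-\bar X_t\|^2\,\big|\,F_t\big].
\]
The martingale $\bar X_t$ stays within distance $r$ of $c$, so $\sum_t\Av[\|\bar X_{t+1}-\bar X_t\|^2]\le r^2$. Hence some $t<\tau$ satisfies
\begin{equation}\label{pin}
\Av\big[\|\Sigma_t\|_{\rm HS}^2\big]\le\eta^4e^{-4r^2}.
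\end{equation}
Fix this $t$ and write $F,\bar X,\Sigma$ for $F_t,\bar X_t,\Sigma_t$.

We draw two consequences. Let $X'$ be a conditionally independent copy of $X$ given $F$. The variable $z=\langle X-\bar X,X'-\bar X\rangle$ has conditional mean zero and conditional second moment $\|\Sigma\|_{\rm HS}^2$. Also $|z|\le4r^2$, so $e^z-1-z\le e^{4r^2}z^2$. By \eqref{chi} and \eqref{pin},
\begin{equation}\label{mean}
\Av\big[\|\Ex[w_X|F]-w_{\bar X}\|_1\big]\le\eta .
\end{equation}
Next,
\[
\|X-\bar X\|^2=\|X-c\|^2-\|\bar X-c\|^2-2\langle X-\bar X,\bar X-c\rangle ,
\]
so $\|X-\bar X\|\le r+|\langle X-\bar X,\bar X-c\rangle|/r$. The last term has conditional mean at most $\|\Sigma\|_{\rm HS}^{1/2}$. As $\Delta_\theta$ is increasing and $1$-Lipschitz, \eqref{pin} gives
\begin{equation}\label{radius}
\Av\big[\Delta_\theta(\|X-\bar X\|)\big]\le\Delta_\theta(r)+\eta .
\end{equation}

\noindent\textbf{Step 4.} We carry these bounds over to the truncated densities. For an active sample in layer $j$, put $v=\min(w_{\bar X},h_j/\theta)$. Pointwise, $(f_X-\theta v)_+\le(w_X-\theta w_{\bar X})_+$. Thus \eqref{radius} implies
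\begin{equation}\label{np}
\Av\Big[\int_{\D_U}f_X\Big]-\theta\,\Av\Big[\int_{\D_U}v\Big]\le\Delta_\theta(r)+\eta .
\end{equation}
Put $\phi=v/w_{\bar X}\le1$. Wherever $w_X\le\theta b\,w_{\bar X}$, we have $\phi w_X\le bh_j$ and hence $\phi w_X\le\tilde f_X$. Consequently
\[
v-\Ex[\tilde f_X|F]\le\big|w_{\bar X}-\Ex[w_X|F]\big|+\Ex\big[w_X\mathbf 1\{w_X>\theta b\,w_{\bar X}\}\,\big|\,F\big].
\]
The last term has integral at most $e^{4r^2}/(\theta b)\le\eta$, because $\int w_X^2/w_{\bar X}=e^{\|X-\bar X\|^2}$. With \eqref{mean}, we obtain
\begin{equation}\label{trunc}
\Av\Big[\int\big(v-\Ex[\tilde f_X|F]\big)_+\Big]\le2\eta .
\end{equation}

\noindent\textbf{Step 5.} We now use the code. Since $\int(w_x-f_x)\le1-p$, the type-I constraint and \eqref{sample} give
\[
\Av\Big[\int_{\D_U}f_X\Big]\ge p-\varepsilon-2\eta .
\]
Let $U'$ be a conditionally independent copy of $U$ given $F$. The type-II constraint gives
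\[
\Ex\int_{\D_U}\Ex[w_{\mu_U}|F]=\Ex\,W_{\mu_{U'}}(\D_U)\le\delta+\eta+\Pr[U'=U].
\]
We have $\tilde f_x\le w_x$, and \eqref{sample} remains true after conditional expectation given $F$ is taken inside the norm. Together with \eqref{trunc}, this yields
\[
\Av\Big[\int_{\D_U}v\Big]\le\delta+4\eta+\Pr[U'=U].
\]
Substituting into \eqref{np} and using \eqref{sigma}, we find $\sigma\le(3+4\theta)\eta+\theta\Pr[U'=U]$. Therefore $\Pr[U'=U]\ge\sigma/(2\theta)$.

Finally, $U'$ is an estimate of $U$ based on $F$. Fano's inequality and \eqref{info} give
\[
\frac{\sigma}{2\theta}\log N\le I(U;F)+\log2\le KE^2e^L,
\]
where we used $L\ge\log p$. This proves part (b).\qed

\begin{remark}
For the AWGN channel, $(1+2\sqrt{nP}/r)^n$ balls cover $\X$, so $\Lambda_p(r)=\Ca_p(\X)+O(\log n)$. Theorem~\ref{th2}, Lemma~\ref{basic}(ii) and the normal approximation of \cite{PPV} then give the second-order coefficient $-\sqrt{\mathrm V(P)}\,\Qf^{-1}(\varepsilon)$ of \cite{Liu}, in the limit $n\to\infty$ followed by $\delta\to0$. Here $\mathrm V(P)$ is the channel dispersion. The same example shows that the order $\sqrt E$ in Theorem~\ref{th1} cannot be reduced in general.
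\end{remark}

\section{Parallel and Waveform Channels}
\subsection{Parallel Gaussian Channels}
Let $g_1\ge g_2\ge\dots\ge0$ be power gains and let $B$ be the energy budget. The input set and the water-filling function are
\[
\X_B=\Big\{(\sqrt{g_k}\,u_k)_k:\sum_ku_k^2\le B\Big\},\qquad
\Wf(B)=\sup_{q_k\ge0,\ \sum q_k\le B}\ \sum_k\tfrac12\log(1+g_kq_k).
\]
Take $E=\max(2,g_1B)$ and define
\[
\Gamma(r)=\max\Big\{\Wf(B),\ \sup_{k:\,g_kB\ge r^2}\big[\log k+\Wf(B-r^2/g_k)\big]\Big\}.
\]
Here $r^2/g_k$ is the energy reserved for a tag of received norm $r$ in the first $k$ dimensions.

\begin{theorem}\label{th3}
For $0<r_-<d(\varepsilon,\delta)<r_+$, the channel $\X_B$ satisfies
\[
\Gamma(r_+)-K\sqrt E\le L^*(\varepsilon,\delta)\le\Gamma(r_-)+K\sqrt E .
\]
\end{theorem}

\noindent\emph{Proof of achievability.} We first check that
\begin{equation}\label{wf}
\Ca(\X_{B'})\ge\Wf(B')-K\sqrt E\qquad(0\le B'\le B).
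\end{equation}
Choose finitely many nonzero $q_k$ that attain $\Wf(B')$ to within $1$, and let the $u_k$ be independent $N(0,q_k)$ variables. The centered variable $V=\sum(u_k^2-q_k)$ satisfies $\Ex V^4\le15(\Ex V^2)^2$. Unless $V=0$, H\"older's inequality gives $\Pr[V\le0]\ge(\Ex V^2)^2/(4\Ex V^4)\ge1/60$. So the input lies in $\X_{B'}$ with probability at least $1/60$. Its information density has variance $\sum g_kq_k/(1+g_kq_k)\le E$. Chebyshev's inequality and Lemma~\ref{basic}(iii),(iv) with $p=1/2$ now give \eqref{wf}.

Fix $r$ with $d(\varepsilon,\delta)<r<r_+$. By Theorem~\ref{th1}, it suffices to show $\Lambda(r)\ge\Gamma(r_+)-K\sqrt E$. The term $\Wf(B)$ and the term $k=1$ are covered by $m=0$ and \eqref{wf}.

Let $k\ge2$ and $B'=B-r_+^2/g_k\ge0$. Given $z\in\X_{B'}$, choose a $(k-1)$-dimensional space of vectors $v$, supported on the first $k$ coordinates, with $\sum_{j\le k}z_jv_j/g_j=0$. The sphere of points $z+v$ with $\|v\|=r_+$ lies in $\X_B$. Any ball of radius $r$ meets it within a cap $\{\langle v,e\rangle\ge(r_+^2-r^2)^{1/2}\}$, where $e$ is a unit vector. Such a cap has normalized measure at most $e^{-\gamma(k-1)}$, with $\gamma=(1-r^2/r_+^2)/2$ \cite{Ba}.

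Let $m$ be the largest integer below $e^{\gamma(k-1)}$. No $m$ balls of radius $r$ cover the sphere. Hence every residual set of $m$ balls contains a point within distance $r_+$ of each $z\in\X_{B'}$. By Lemma~\ref{basic}(v) and \eqref{wf}, its capacity is at least $\Wf(B')-K\sqrt E$. Since $\log\log(m+3)\ge\log k-K$, the claim follows.\qed

\medskip
\noindent\emph{Proof of converse.} Let $r>r_-$ and $s=(r^2-r_-^2)^{1/2}$. For $m=0$, we have $\Ca(\X_B)\le\Wf(B)$. For $m\ge1$, let $k$ be the largest integer with $(1+2\sqrt E/s)^{k-1}\le m$. Then
\begin{equation}\label{mk}
\log\log(m+3)\le\log k+\log E+K .
\end{equation}
Take for $\Net$ an $s$-net, of size at most $m$, of the ball of radius $\sqrt E$ in the first $k-1$ coordinates. Every point of the residual set has $\sum_{j\ge k}x_j^2>r_-^2$. In particular, the residual set is empty unless $g_kB\ge r_-^2$.

An input on this set satisfies $I(X;Y)\le\sum_j\frac12\log(1+\Ex X_j^2)$. Decrease the numbers $\Ex X_j^2$ with $j\ge k$ by a total of $r_-^2$. This lowers the sum by at most $r_-^2/2$ and saves input energy at least $r_-^2/g_k$. Therefore
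\begin{equation}\label{res}
\Ca(\X_B[\Net,r])\le\Wf(B-r_-^2/g_k)+r_-^2/2 .
\end{equation}
Thus $\Lambda(r)\le\Gamma(r_-)+\log E+K$. Choose $r<d(\varepsilon,\delta)$ and apply Theorem~\ref{th1}.\qed

\begin{remark}
Suppose that there are $D$ subchannels of unit gain. As $B\to\infty$, Theorem~\ref{th3} gives, uniformly in $D$,
\[
\log\log N^*=\frac D2\log\Big(1+\frac BD\Big)+\log D+O(\sqrt B).
\]
For $B=nP$ and $D=\lceil e^{\beta n}\rceil$ with $\beta>0$, the Shannon capacity is $P/2$. The RID capacity is $P/2+\beta$, even for vanishing errors.
\end{remark}

\subsection{The Waveform Channel}
The sender chooses a real function $u$, supported on $[0,T]$, with $\int u^2\le PT$, where $P>0$. It passes through a filter of power gain $S(f)$ and is observed on the whole line in white Gaussian noise of two-sided density $1$. For colored noise, $S$ is the ratio of the filter gain to the noise spectrum. We assume that $S$ is even, measurable, bounded, not almost everywhere zero, and tends to zero at infinity. The Shannon capacity is
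\[
\Ca(P)=\sup_{q\ge0,\ \int q\le P}\ \int_{\mathbb R}\tfrac12\log(1+S(f)q(f))\,df .
\]

\begin{theorem}\label{th4}
Suppose that $S(f)\log|f|\to\kappa\in[0,\infty]$ as $|f|\to\infty$.
\begin{enumerate}
\item[(a)] If $\kappa<\infty$, then
\begin{equation}\label{wave}
\lim_{T\to\infty}\frac{L^*(\varepsilon,\delta)}T=\max_{0\le P'\le P}\Big\{\Ca(P-P')+\frac{\kappa P'}{(\Qf^{-1}(\varepsilon)+\Qf^{-1}(\delta))^2}\Big\}.
\end{equation}
If $\kappa=\infty$, the limit is infinite.
\item[(b)] If $\kappa=0$, $0<\varepsilon'<\varepsilon$ and $\varepsilon+\delta<\varepsilon''<1$, then
\[
\log M^*(\varepsilon'|\X)-O(\log T)\le L^*(\varepsilon,\delta)\le\log M^*(\varepsilon''|\X)+o(\sqrt T).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The quadratic form $\int S|\hat u|^2$ on $L^2[0,T]$ defines a compact operator. Let $g_1\ge g_2\ge\cdots$ be its eigenvalues. The channel is equivalent to $\X_{PT}$ with these gains, and $E=O(T)$. Write $\Wf_T$ for its water-filling function.

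\smallskip
\noindent\textbf{Step 1.} We claim that, locally uniformly in $P'\ge0$,
\begin{equation}\label{szego}
\Wf_T(P'T)/T\to\Ca(P').
\end{equation}
For bounded $S$ of compact support, the Kac--Murdock--Szeg\H{o} theorem \cite{KMS,Ga} states that $T^{-1}\sum_k\varphi(g_k)\to\int\varphi(S(f))\,df$ for every continuous $\varphi$ that vanishes near zero. Truncating $S$ to $[-\Omega,\Omega]$ changes each eigenvalue by at most $\sup_{|f|>\Omega}S(f)$. Letting $\Omega\to\infty$ extends the statement to our $S$ when $\varphi$ is nondecreasing.

Apply it to $\varphi(g)=\max_{q\ge0}\{\frac12\log(1+gq)-sq\}$ for each $s>0$. This shows that the conjugates of the functions in \eqref{szego} converge. The functions themselves are concave, nondecreasing, uniformly Lipschitz and zero at the origin, so \eqref{szego} follows.

\smallskip
\noindent\textbf{Step 2.} We locate the eigenvalues of exponentially large index. The form $\int_{|f|\le\Omega}|\hat u|^2$ has trace $2\Omega T$ on $L^2[0,T]$. The min--max principle therefore gives
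\begin{equation}\label{eig}
g_k\le\sup_{|f|>\Omega}S(f)+\frac{2\Omega T\|S\|_\infty}k .
\end{equation}
Let $k=\lceil e^{\beta T}\rceil$ with $\beta>0$. Taking $\Omega=k/T^3$ yields $\limsup Tg_k\le\kappa/\beta$.

For the reverse bound, let $0<\kappa'<\kappa$. Choose $f_0>1$ such that $S(f)\ge\kappa'/\log|f|$ for $|f|\ge f_0$. A unit vector $u$ in the span of $\sin(\pi jt/T)$, $1\le j\le2k$, vanishes at the endpoints and has $\|u'\|_2\le2\pi k/T$. Its energy at frequencies $|f|>k$ is thus at most $T^{-2}$. By the trace formula, this span has a $k$-dimensional subspace whose unit vectors have energy at most $2f_0T/k$ at $|f|\le f_0$. Hence $g_k\ge(1-o(1))\kappa'/\log k$. We conclude that
\begin{equation}\label{tail}
T\,g_{\lceil e^{\beta T}\rceil}\to\kappa/\beta\qquad(\beta>0).
\end{equation}

\noindent\textbf{Step 3.} Let $0<\kappa<\infty$. By \eqref{tail}, the reserved power $r^2/(Tg_k)$ at $k=\lceil e^{\beta T}\rceil$ tends to $P'=r^2\beta/\kappa$. By monotonicity, the convergence is locally uniform in $\beta\ge0$, and the admissible $\beta$ stay bounded. With \eqref{szego}, this gives
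\[
\Gamma(r)/T\to\max_{0\le P'\le P}\{\Ca(P-P')+\kappa P'/r^2\}.
\]
If $\kappa=0$, every $\beta>0$ is eventually inadmissible, and the same formula holds. If $\kappa=\infty$, every $\beta$ is eventually admissible, and $\Gamma(r)/T\to\infty$. Part (a) follows from Theorem~\ref{th3} on letting $r_\pm\to d(\varepsilon,\delta)$.

\smallskip
\noindent\textbf{Step 4.} The lower bound in (b) follows from Theorem~\ref{th2}(a), with $p\in(\varepsilon',\varepsilon)$ and $r$ large, and from Lemma~\ref{basic}(ii).

For the upper bound, take $p=\varepsilon''$ and $0<r_-<r<d(\varepsilon+1-p,\delta)$. By Theorem~\ref{th2}(b) and Lemma~\ref{basic}(ii), it suffices to show that $\Lambda_p(r)\le\Ca_p(\X)+o(\sqrt T)$. The term $m=0$ satisfies this bound. For $m\ge1$, use the index $k$ and the net from \eqref{mk} and \eqref{res}. Only the case $g_k\ge r_-^2/(PT)$ matters.

Let $\rho_T=\sup_{|f|\ge T}S(f)\log|f|$, which tends to zero. If $k\ge T^4$, apply \eqref{eig} with $\Omega=k/T^3\ge k^{1/4}$. For large $T$ its last term is at most $g_k/2$, so $g_k\le8\rho_T/\log k$. In every case,
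\[
\log k\le4\log T+8\rho_T/g_k .
\]
By concavity, \eqref{szego} and $\Ca(2P)>\Ca(P)$, the slope of $\Wf_T$ on $[0,PT]$ is bounded below by a positive constant for large $T$. Combine this with \eqref{res}, \eqref{wf}, Lemma~\ref{basic}(iv) and the inclusion $\X[\Net,r]\subset\X$. We obtain constants $K_1,K_2>0$, independent of $T$ and $m$, such that
\[
\Ca_p(\X[\Net,r])\le\Ca_p(\X)-(K_1/g_k-K_2\sqrt T)_+ .
\]
Once $8\rho_T\le K_1$, the term of index $m$ in $\Lambda_p(r)$ is therefore at most $\Ca_p(\X)+O(\log T)+8\rho_TK_2\sqrt T/K_1$. This proves (b).
\end{proof}

\begin{remark}
Let $0<\kappa<\infty$. By concavity, \eqref{wave} equals the Shannon capacity exactly when $d(\varepsilon,\delta)^2\ge\kappa/\Ca'(P)$, where $\Ca'$ is the left derivative. For larger errors it is strictly greater, and it tends to infinity as $d(\varepsilon,\delta)\to0$. The strong converse thus fails for identification, although it holds for transmission by Lemma~\ref{basic}(ii),(iv).
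\end{remark}

\section{Conclusion}
For a Gaussian channel of bounded received energy, the size of the best ID code is determined by a tradeoff between the size of a quantizer and the Shannon capacity of the inputs it misses. To first order, the error probabilities enter only through the radius $\Qf^{-1}(\varepsilon)+\Qf^{-1}(\delta)$ of the cells. For the waveform channels of Theorem~\ref{th4}, the formula places the boundary between Shannon capacity and infinite capacity at spectra of order $1/\log|f|$, and it gives the capacity on that boundary.

Our bounds do not determine the capacity at a jump of the function $\lambda$ in Corollary~\ref{cor}, nor the second-order term when $\kappa>0$. It would also be interesting to find the analogous formula for continuous-time Poisson channels.

\end{document}
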